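\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{Th}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Rk}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\stab}{\overset{\mathcal{L}-s}{\implies}}

\begin{document}
\title{Recovering the hidden local time of a Brown--Resnick process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The power variations of a Brown--Resnick process built on exponential
martingales have an asymptotic bias, given by the local time of the ties
between its unobserved spectral processes. We show that one path determines
this local time. For an unknown deterministic volatility that is positive and
H\"older with exponent larger than $1/2$, we construct an estimator from $n$
equidistant observations which satisfies a stable central limit theorem at the
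rate $n^{-1/4}$. Observing all the spectral processes on the same grid would
not improve this rate. The proof gives a dichotomy for a Brownian motion
perturbed by a nonzero multiple of the local time of an imperfectly correlated
reflected Brownian motion: the local time is estimable at this rate, except for
the multiple that occurs in Pitman's theorem, for which it cannot be estimated
consistently. For fractional Brown--Resnick processes, the path still
determines the local time when the Hurst index is slightly larger than $1/2$ or
lies in $[0.79,1)$. The intermediate range is left open.
\end{abstract}

\section{Introduction}

A max-stable process is the upper envelope of countably many spectral
processes, and only the envelope is observed. Infill statistics of such a
process are affected by the times at which one spectral process takes over from
another. Robert (2018) proved that the power variations of the Brown--Resnick
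processes built on exponential martingales satisfy a central limit theorem with
a random bias. The bias is an integral against a local time $\Lambda$ carried by
these switching times. Chenavier and Robert (2025) found that the analogous
local time governs the error of composite likelihood estimators for planar
Brown--Resnick fields with Hurst index below $1/2$.

In the planar setting the local time dominates the Gaussian fluctuations, so a
sum of squared increments estimates it when the parameters are known. The
original process of Brown and Resnick (1977) is a critical case. About
$\sqrt n$ of the $n$ increments are affected by a switch, each by an amount
comparable to an ordinary increment. The bias and the noise of a power
variation are therefore of the same order. This raises two questions: does the
path determine $\Lambda$, and if so, how accurately can $\Lambda$ be estimated?

We answer both for the whole class considered by Robert. The local time can be
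estimated from the envelope at the rate $n^{-1/4}$, without knowing the
volatility, and this rate is optimal even if every spectral process is observed
on the grid (Theorem \ref{ThBR}). In particular the path determines its
switching times, and on the event that there is a switch its law is singular
with respect to that of a single spectral process. The result rests on a
dichotomy for a local time observed in Brownian noise (Theorem \ref{ThRef}),
whose only nontrivial exception is the transformation of Pitman (1975). Finally
we consider a Hurst index $\theta>1/2$. Only about $n^{1-\theta}=o(\sqrt n)$
increments are then affected by a switch. We show that the path nevertheless
determines $\Lambda$ for $\theta$ close to $1/2$ and for $\theta\geq0.79$
(Theorem \ref{ThFrac}).

The rate $n^{-1/4}$ is classical when the process whose zeros are measured is
itself observed, see Jacod (1998) and Ivanovs and Podolskij (2022). \'Emery and
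Perkins (1982) studied the filtration of a Brownian motion plus a multiple of
its own local time, with no independent noise. Closest in spirit is the
detection of a hidden path in a noisy lattice, see Arias-Castro, Cand\`es,
Helgason and Zeitouni (2008), Berger and Peres (2013) and Chatterjee and
Zeitouni (2018). The idea of treating a critical case by a multiscale quadratic
form followed by coarse graining is taken from the work of Giacomin, Lacoin and
Toninelli (2010) on marginally relevant pinning models; Chatterjee and Zeitouni
use a similar device for testing. In our problem the quadratic form has a noise
of order $(\log n)^{-1/2}$. To reach the optimal rate we apply it only to blocks
of fixed length, and link the resulting alarms by a score that regenerates at
each of its increases.

Section 2 defines the models and the estimator. Section 3 states the results,
first for two Brownian motions, then for Brown--Resnick processes, and then for
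their fractional versions. The proofs are in the Appendix.

\section{Setting, definitions and assumptions}

Throughout, $H$ is a non-random positive function on $[0,1]$, H\"older with
exponent $\alpha\in(1/2,1]$. In the Brownian models the filtration $(\F_t)$ is
generated by $\F_0$ and the driving Brownian motions, which are defined on
$[0,\infty)$. We write $\Delta_i^nX=X_{i/n}-X_{(i-1)/n}$. The symbol $\stab$
denotes stable convergence in law of processes on $[0,1]$, and $\tilde W$ is a
Brownian motion defined on an extension of the space and independent of
$\F_\infty$.

\paragraph{The Brown--Resnick process.}
Let $R_1>R_2>\dots$ be the points of an $\F_0$-measurable Poisson process with
intensity $dr/r^2$ on $(0,\infty)$, and let $W_1,W_2,\dots$ be independent
Brownian motions. Put
\[
V_{i,t}=\exp\Big(\int_0^tH_sdW_{i,s}-\frac12\int_0^tH_s^2ds\Big),\qquad
\eta=\bigvee_{i\geq1}R_iV_i,\qquad Z_{i,t}=\log R_i+\int_0^tH_sdW_{i,s}.
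\]
The \emph{switching set} $\mathcal T$ consists of the $t\in[0,1]$ at which
$\bigvee_iZ_{i,t}$ is attained by at least two indices. Its local time is
\begin{equation}\label{Lambda}
\Lambda_t=\sum_{j<k}\int_0^t
\I_{\{Z_{j,s}\wedge Z_{k,s}>\vee_{l\neq j,k}Z_{l,s}\}}\,dL^0_{Z_k-Z_j,s},
\end{equation}
where $L^0$ is the semimartingale local time at zero.

Almost surely $\sup_{t\leq1}Z_{i,t}\to-\infty$, and no three of the $Z_i$ are
ever equal, since planar Brownian motion does not hit points. So the gap between
the largest and the third largest of the $Z_{i,t}$ is bounded away from zero on
$[0,1]$. Cut $[0,1]$ into $q$ equal intervals, and attach to each the two
indices that are largest at its left end. Let $\Omega_q$ be the event that, on
every interval, the maximum of the attached pair stays strictly above all the
other $Z_l$. By uniform continuity,
\begin{equation}\label{loc}
\P(\Omega_q)\to1\qquad\text{as }q\to\infty .
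\end{equation}
On $\Omega_q$, the measure $d\Lambda$ coincides on each interval with the local
time of the attached pair. Hence $\mathcal T$ is the support of $d\Lambda$, and
Tanaka's formula gives
\begin{equation}\label{Tanaka}
\log\eta_t=\log\eta_0+\int_0^tH_sdW_s^{*}-\frac12\int_0^tH_s^2ds+\frac12\Lambda_t
\end{equation}
for a Brownian motion $W^{*}$.

\paragraph{The reflected model.}
Let $B$ and $W$ be independent Brownian motions, and let $G_0\geq0$ and $Y_0$ be
$\F_0$-measurable. For real $a,b,c$ with $a^2+b^2=1$ and $b\neq0$, put
\begin{equation}\label{model}
\begin{aligned}
L_t&=\sup_{u\leq t}\Big(-G_0-\int_0^uH_sdB_s\Big)_+,\qquad&
G_t&=G_0+\int_0^tH_sdB_s+L_t,\\
N_t&=\int_0^tH_s(a\,dB_s+b\,dW_s),& Y_t&=Y_0+N_t+cL_t .
\end{aligned}
\end{equation}
Only $Y$ is observed. The maximum $Z_j\vee Z_k$ has this form with
\begin{equation}\label{pair}
a=b=c=\frac1{\sqrt2},\qquad G=\frac{|Z_k-Z_j|}{\sqrt2},\qquad
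W=\frac{W_j+W_k}{\sqrt2},\qquad L=\frac{L^0_{Z_k-Z_j}}{\sqrt2}.
\end{equation}

\paragraph{The estimator.}
It depends on an integer $m$ and on two constants $A,\kappa>0$. Let $K=2^m$. For
$y\in\mathbb R^K$ and $j\leq m$, split the coordinates of $y$ into $2^j$
consecutive groups of equal size, with sums $y^{(j)}_1,\dots,y^{(j)}_{2^j}$.
Define
\[
S_m(y)=\frac1m\sum_{j=1}^m2^{j/2}\sum_{i=1}^{2^{j-1}}y^{(j)}_{2i-1}y^{(j)}_{2i},
\qquad \mathcal A_m=\{y:|S_m(y)|>m^{-1/4}|y|^2\},
\]
where $|y|$ is the Euclidean norm. The set $\mathcal A_m$ is an open cone. Call
the block $j\geq1$ an \emph{alarm} if
$(\Delta_i^nY)_{(j-1)K<i\leq jK}\in\mathcal A_m$. A positive proportion of all
blocks are false alarms. We discount them by the score
\[
\Phi(i,j)=\max\sum_{r=1}^k\big(A-\log(j_r-j_{r-1})\big),
\]
where the maximum is over $k\geq0$ and over the chains
$i=j_0<j_1<\dots<j_k\leq j$ in which $j_1,\dots,j_k$ are alarms. The empty chain
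has score zero. Let $k_n=\lceil\sqrt n\log^3n\rceil$, and let $\hat H_t^2$ be the
average of $n(\Delta_i^nY)^2$ over the $k_n$ increments nearest to $t$. The
estimator is
\begin{equation}\label{est}
\hat L^n_t(Y)=\kappa\sqrt{K/n}\sum_{1\leq j\leq nt/K}\hat H_{jK/n}
\big(\Phi(0,j)-\Phi(0,j-1)\big).
\end{equation}
It is nondecreasing in $t$ and uses neither $H$ nor $\alpha$.

\section{Recovery of the local time from one path}

\subsection{The maximum of two Brownian motions and the reflected model}

\begin{Th}\label{ThRef}
Consider the model (\ref{model}), with $a^2+b^2=1$ and $b\neq0$.

(i) Assume $c(c-2a)\neq0$. There are $m,A,\kappa$ and $v\in(0,\infty)$,
depending only on $(a,b,c)$, such that
\[
n^{1/4}\big(\hat L^n_t(Y)-L_t\big)\stab\tilde W\Big(v\int_0^tH_sdL_s\Big).
\]
The law of $Y-Y_0$ restricted to $\{L_1>0\}$ is singular with respect to the law
of $N$.

(ii) For every $c$, and all measurable functions $\tilde L^n$ of
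$(Y_{i/n},G_{i/n})_{0\leq i\leq n}$,
\[
\lim_{\delta\downarrow0}\limsup_{n\to\infty}
\P\big(n^{1/4}|\tilde L^n-L_1|\leq\delta,\ L_1>0\big)=0 .
\]

(iii) Assume $c(c-2a)=0$. Then $L_1$ is not almost surely equal to a measurable
function of $(Y_t)_{t\leq1}$, so it has no consistent estimator. If $G_0>0$
almost surely, the law of $Y-Y_0$ is absolutely continuous with respect to the
law of $N$.
\end{Th}

The maximum of two independent Brownian motions has $c(c-2a)=-1/2$ and falls
under (i).

\begin{Rk}
The coefficient of the local time in the drift of $Y$ is $c$ in forward time and
$c-2a$ in backward time. The local time is thus hidden exactly when one of the
two drifts vanishes. For two Brownian particles with asymmetric collisions, in
which the upper one receives a fraction $\varpi$ of the push, we have
$a=b=1/\sqrt2$ and $c=\sqrt2\,\varpi$. The upper path determines the collision
local time if and only if $\varpi\notin\{0,1\}$.
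\end{Rk}

\subsection{The Brown--Resnick processes}

Let $m,A,\kappa,v$ be the constants of Theorem \ref{ThRef} for
$a=b=c=1/\sqrt2$, and put $\hat\Lambda^n=\sqrt2\,\hat L^n(\log\eta)$.

\begin{Th}\label{ThBR}
Let $H$ be non-random, positive and H\"older with exponent $\alpha>1/2$.

(i) We have
\[
n^{1/4}\big(\hat\Lambda^n_t-\Lambda_t\big)\stab
\tilde W\Big(\sqrt2\,v\int_0^tH_sd\Lambda_s\Big).
\]

(ii) For all measurable functions $\tilde\Lambda^n$ of
$(Z_{j,i/n})_{j\geq1,\,0\leq i\leq n}$,
\[
\lim_{\delta\downarrow0}\limsup_{n\to\infty}
\P\big(n^{1/4}|\tilde\Lambda^n-\Lambda_1|\leq\delta,\ \Lambda_1>0\big)=0 .
\]

(iii) The process $\Lambda$ is adapted to the completed natural filtration of
$\eta$, and $\mathcal T$ is a measurable function of $\eta$. With respect to the
law of $V_1$, the absolutely continuous and singular parts of the law of
$\eta/\eta_0$ are its restrictions to $\{\mathcal T=\emptyset\}$ and to
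$\{\mathcal T\neq\emptyset\}$.
\end{Th}

Thus (\ref{Tanaka}) is the canonical decomposition of $\log\eta$ in its own
filtration as well. Forgetting the spectral processes does not smooth out the
singular drift.

\begin{Rk}
For an integer $p\geq1$, the bias in Proposition 4 of Robert (2018) is, by
scaling, $\frac12\lambda(\varphi_p)\int_0^tH_s^{p-1}d\Lambda_s$, where
$\lambda(\varphi_p)$ is an explicit constant. It is consistently estimated by
replacing $H$ and $\Lambda$ with $\hat H$ and $\hat\Lambda^n$. Subtracting this
estimate gives a centered central limit theorem with unchanged variance.
\end{Rk}

\begin{Rk}
The theorem identifies the optimal rate; we do not claim that $v$ is the smallest
possible variance. The constants $\kappa$ and $v$ are given in (\ref{kappa}) by
stationary means of a Markov chain. The proof needs a very large $m$, so
(\ref{est}) is not proposed for samples of moderate size.
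\end{Rk}

\subsection{The fractional Brown--Resnick processes}

Let $X_1,X_2,\dots$ be independent fractional Brownian motions with Hurst index
$\theta\in(1/2,1)$, independent of $(R_i)$, and let $\sigma>0$. Put
$V_{i,t}=\exp(\sigma X_{i,t}-\sigma^2t^{2\theta}/2)$ and
$\eta=\bigvee_iR_iV_i$, as in Kabluchko, Schlather and de Haan (2009). Define
$\mathcal T$ and $\Lambda$ as before from $Z_i=\log R_i+\sigma X_i$, where $L^0$
in (\ref{Lambda}) is now the occupation density at zero. Let
$\theta_*=0.7898\ldots$ be the unique root of $\theta+\cos\pi\theta=0$ in
$(1/2,1)$.

\begin{Th}\label{ThFrac}
There is $\theta_0>1/2$ with the following property. If
$\theta\in(1/2,\theta_0)\cup(\theta_*,1)$ and $\sigma>0$, then $\Lambda$ is almost
surely equal to a measurable function of $(\eta_t)_{t\leq1}$, the function
depending on $(\theta,\sigma)$. Moreover, the law of $\eta/\eta_0$ restricted to
$\{\Lambda_1>0\}$ is singular with respect to the law of $V_1$.
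\end{Th}

So the index $1/2$, at which the bias of a power variation falls to the level of
its noise, is not the threshold for recovery. We do not know whether the
conclusion holds for every $\theta\in(1/2,1)$.

\section{Appendix}

The letter $C$ denotes a finite constant, independent of $n$ and of the starting
point $x$, whose value may change. Let $\varphi_s$ be the centered Gaussian
density with variance $s$. In the model (\ref{model}), take a time interval over
which $\int H^2=s$ and at whose start $G=x$. By the reflection principle, the
final value $y\geq0$ of $G$ and the increment $l\geq0$ of $L$ have the law
\begin{equation}\label{kernel}
\big[\varphi_s(y-x)-\varphi_s(y+x)\big]dy\,\delta_0(dl)
+\frac{2(x+y+l)}{s}\varphi_s(x+y+l)\,dy\,dl .
\end{equation}
Given $(y,l)$, the increment of $Y$ has the law
\begin{equation}\label{kernelY}
\mathcal N\big(a(y-x)+(c-a)l,\ b^2s\big).
\end{equation}
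We write $\P^h_x$ for the law of the model on $[0,\infty)$ with volatility $h$,
$G_0=x$ and $Y_0=0$. We omit $h$ when $h\equiv1$.

\subsection{The alarm in one block}

Let $\varepsilon_m$ be the probability that a standard Gaussian vector belongs to
$\mathcal A_m$.

\begin{Lem}\label{LemBlock}
We have $\varepsilon_m\to0$. Let $y^m=(\Delta_i^KY)_{i\leq K}$ and
$u(x)=\E_x[L_1]$. Under each $\P_x$,
\[
S_m(y^m)\to c(c-2a)\Big(\int_0^\infty u(z)^2dz\Big)L_1\quad\text{in probability.}
\]
If $c(c-2a)\neq0$, then $\P_x(L_1>0,\ y^m\notin\mathcal A_m)\to0$.
\end{Lem}

\noindent\textit{Proof.}
For a process $X$, let
$C_j(X)=2^{j/2}\sum_{i\leq2^{j-1}}\Delta^{2^j}_{2i-1}X\,\Delta^{2^j}_{2i}X$. The
variables $C_j(N)$ are double Wiener integrals over disjoint sets. They are
orthogonal with variance $1/2$, so their average over $j\leq m$ has variance
$1/(2m)$. Since the realized variance of $N$ tends to $1$, we get
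$\varepsilon_m\to0$.

Put $\xi=Y_1(Y_2-Y_1)-N_1(N_2-N_1)$ and $f(x)=\E_x[\xi]$. The variable $\xi$
vanishes unless $L_2>0$, and its fourth moment is bounded in $x$. Hence
$|f(x)|+\E_x[\xi^2]\leq Ce^{-x^2/C}$. Also
$\sup_x\E_x[e^{-G_i^2/C}]\leq C(1+i)^{-1/2}$. By scaling and the Markov property,
\[
C_j(Y)-C_j(N)=2^{-j/2}\sum_{0\leq i<2^{j-1}}f\big(2^{j/2}G_{i2^{1-j}}\big)+\rho_j,
\]
where the first term on the right is bounded in $L^2$, and $\rho_j$ is a sum of
martingale differences with $\E[\rho_j^2]\leq C2^{-j/2}$.

Theorem 1.1 of Jacod (1998) gives
$n^{-1/2}\sum_{i<n}g(\sqrt nX_{i/n})\to L^0_{X,1}\int g$ in probability, for a
Brownian motion $X$ and a bounded integrable $g$. As $(G,L)$ has the law of
$(|X|,L^0_X)$, the difference $C_j(Y)-C_j(N)$ tends to $L_1\int_0^\infty f$ in
probability. It is bounded in $L^2$, so it converges in $L^1$, and so do its
Ces\`aro means.

It remains to compute $\int f$. We have $f(x)=c\,\E_x[Y_1u(G_1)]$ and
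$Y_1=a(G_1-G_0)+(c-a)L_1+bW_1$. Under $\int_0^\infty\P_xdx$ the path
$(G_t)_{t\leq1}$ is reversible, and time reversal leaves $L_1$ unchanged. Since
$\E_x[G_1-G_0]=u(x)$,
\[
\int_0^\infty f=c\int_0^\infty u(x)\,\E_x\big[-a(G_1-G_0)+(c-a)L_1\big]dx
=c(c-2a)\int_0^\infty u^2 .
\]
The last assertion follows because $|y^m|^2\to1$ in probability. \hfill$\square$

\subsection{The first increase of the score}

Cutting a chain at $i$ can only shorten one gap, and joining two chains
lengthens at most one gap. Therefore, for $0\leq i\leq j\leq n$,
\begin{equation}\label{add}
0\leq\Phi(0,i)+\Phi(i,j)-\Phi(0,j)\leq\log n .
\end{equation}
In particular the increments of $\Phi(0,\cdot)$ lie in $[0,A]$. If
$\Phi(0,\cdot)$ increases at $i$, an optimal chain ends at $i$, and nothing is
lost by joining:
\begin{equation}\label{regen}
\Phi(0,j)=\Phi(0,i)+\Phi(i,j)\qquad\text{for all }j\geq i .
\end{equation}

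In this subsection the blocks are the intervals $[j-1,j]$, each sampled with
mesh $1/K$, and $c(c-2a)\neq0$. Put
\[
T=\min\{j\geq1:\Phi(0,j)>0\},\qquad D=\Phi(0,T)\in(0,A].
\]

We shall compare $\P_x^h$ with $\P_x$ as follows. On the $i$-th sampling cell,
let $z_i$ and $w_i$ be the increments of $\int h\,dB$ and $\int h\,dW$, and let
$-s_i$ be the minimum of the running increment of $\int h\,dB$. The grid values
of $(G,L,Y)$ are functions of $x$ and of these independent triples, and the
functions do not depend on $h$. Let $h_i^2$ be the mean of $h^2$ on the cell. The
density of the triple is proportional to
$(z+2s)\exp(-K((z+2s)^2+w^2)/(2h_i^2))$ on a fixed cone. So the likelihood ratio
of the triples of the first $j$ blocks is
\[
\Pi_j=\prod_{i\leq jK}h_i^{-4}\exp\big((1-h_i^{-2})\chi_i/2\big),
\qquad \chi_i=K\big((z_i+2s_i)^2+w_i^2\big),
\]
and under $\P_x$ the $\chi_i$ are independent with the $\chi^2_4$ law. Put
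$e_j^2=\sum_{i\leq jK}(h_i-1)^2$. For each $p\geq1$ and $e_j$ small enough,
$\|\log\Pi_j\|_{2p}\leq C_pe_j$ and $\|\Pi_j\|_{2p}\leq C_p$. Since
$|\Pi_j-1|\leq(1+\Pi_j)|\log\Pi_j|$, we then have
\begin{equation}\label{LR}
\|\Pi_j-1\|_p\leq C_pe_j .
\end{equation}

\begin{Lem}\label{LemCycle}
One can choose $A$, $m$ and $\delta\in(0,1/2]$, depending only on $(a,b,c)$, so
that for all $x\geq0$ and all $h$ with $|h-1|\leq\delta$,
\begin{gather}
\P_x^h(L_T>l)\leq C(1+x)e^{-l/C},\qquad
\P_x^h(T>j)\leq C(1+x)j^{-1/2}\log(2j),\label{tails}\\
\E_x^h[G_T]\leq x/2+C.\label{drift}
\end{gather}
Moreover, for each $\varrho<\infty$ the laws $\P_x(G_T\in\cdot)$,
$x\leq\varrho$, dominate a common positive multiple of Lebesgue measure on
$[0,1]$.
\end{Lem}

\noindent\textit{Proof.}
Step 1) Call the block $j$ \emph{good} if it is an alarm and $G_j\leq1$. Define
the absolute constant $p_0>0$ by $2p_0=\int_0^1\P_x(0<L_1\leq1,G_1\leq1)dx$. By
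Lemma \ref{LemBlock} and (\ref{LR}), for $m$ large and then $\delta$ small,
\begin{equation}\label{good}
\int_0^1\P^h_x(\text{block }1\text{ is good},\ L_1\leq1)\,dx\geq p_0,
\end{equation}
and each block of the Gaussian process $N$ is an alarm with probability at most
$2\varepsilon_m$.

Let $\tau$ be a stopping time with $G_\tau=0$, and let $j=\lceil\tau\rceil+1$. By
(\ref{kernel}), the conditional law of $G_j$ on $\{L_j-L_\tau\leq1\}$ has a
density bounded below on $[0,1]$ by an absolute constant. By (\ref{good}), with
conditional probability at least an absolute $p_1>0$, the block $j+1$ is good and
$L_{j+1}-L_\tau\leq2$. Apply this at the times $\tau_k=\inf\{t:L_t>3k\}$,
$k\geq0$. The success of the trial at $\tau_k$ is
$\F_{\tau_{k+1}}$-measurable. So, if $J_1<J_2<\dots$ are the good blocks,
\begin{equation}\label{LJ}
\P^h_x(L_{J_1}>3k)\leq(1-p_1)^k .
\end{equation}

Step 2) For any random time $S$,
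\begin{equation}\label{timeL}
\P_x^h(S>t)\leq\P_x^h(L_S>l)+\P_x^h(L_t\leq l)\leq\P_x^h(L_S>l)+2(x+l)/\sqrt t .
\end{equation}
Taking $l$ of order $\log t$ in (\ref{timeL}) and using (\ref{LJ}), we get
$\E_x^h[J_1^{1/4}]\leq C_0(1+x)$. The constant $C_0\geq1$ is absolute; in
particular it does not depend on $m$. Define $A$ by $e^{A/4}=2eC_0$.

Put $J_0=0$. If $T>J_k$, the chain $J_0,\dots,J_k$ has a nonpositive score, that
is, $\prod_{r\leq k}(J_r-J_{r-1})\geq e^{kA}$. Since $G_{J_r}\leq1$ for
$r\geq1$, the strong Markov property gives
\[
\P_x^h(T>J_k)\leq(1+x)(2C_0)^ke^{-kA/4}=(1+x)e^{-k}.
\]
By (\ref{LJ}), the increments $L_{J_r}-L_{J_{r-1}}$ have uniformly exponential
conditional tails, so $\P^h_x(L_{J_k}>Ck)\leq e^{-k}$. This proves the first
bound in (\ref{tails}). The second follows from (\ref{timeL}).

Step 3) Let $T^0$ be defined like $T$, with $N$ in place of $Y$. The alarms of
$N$ are independent. If $T^0<\infty$, there is a chain of alarms whose gaps
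$g_1,\dots,g_k$ satisfy $\prod_r(e^A/g_r)>1$ and
$T^0=\sum_rg_r\leq\prod_r(2g_r)$. Hence
\[
\E\big[(T^0)^4;T^0<\infty\big]\leq
\sum_{k\geq1}\Big(2\varepsilon_m\sum_{g\geq1}(2g)^4(e^A/g)^6\Big)^k\leq\frac14
\]
when $m$ is large, because $A$ does not depend on $m$. We now fix $m$, and then
$\delta$.

Let $S$ be the first zero of $G$. On $\{T<S\}$ we have $T=T^0$ and
$G_T=x+\int_0^{T^0}h\,dB$. By the Cauchy--Schwarz inequality,
\[
\E^h_x[G_T;T<S]\leq x/4+2\sum_{j\geq1}\sqrt{j\,\P(T^0=j)}\leq x/4+C .
\]
The martingale $G-L$ vanishes at $S$. Optional stopping at $T\wedge t$, Fatou's
lemma and (\ref{tails}) give
$\E^h_x[G_T;T\geq S]\leq\E^h_x[L_T]\leq C\log(2+x)$. This proves (\ref{drift}).

Step 4) By (\ref{kernel}) and (\ref{kernelY}), the joint density of the $K$
increments of $Y$ and the $K$ grid values of $G$ in the first block is bounded
below on compact subsets of $\mathbb R^K\times[0,\infty)^K$, uniformly in
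$x\leq\varrho$. The open set $\mathcal A_m$ is nonempty by (\ref{good}), and an
alarm in the first block forces $T=1$. This proves the last assertion.
\hfill$\square$

\medskip
Let $Q(x,\cdot)=\P_x(G_T\in\cdot)$. The drift condition (\ref{drift}) and the
minorization are the hypotheses of Harris' theorem in the form of Hairer and
Mattingly (2011). So $Q$ has an invariant probability $\pi$ with finite mean, and
for some $\rho<1$,
\begin{equation}\label{Harris}
|Q^kf(x)-\pi(f)|\leq C\rho^k(1+x)\sup_y\frac{|f(y)|}{1+y}.
\end{equation}

Call a function $\Xi(x,x',\ell,D)$ \emph{tame} if it is bounded by a constant
times a power of $\log(2+x)+\log(2+x')+\ell$. For such a function put
\[
\bar\Xi(x)=\E_x[\Xi(x,G_T,L_T,D)],\qquad\pi[\Xi]=\pi(\bar\Xi),\qquad
g=\sum_{k\geq0}\big(Q^k\bar\Xi-\pi[\Xi]\big).
\]
By (\ref{tails}), (\ref{drift}) and Jensen's inequality,
$|Q^k\bar\Xi(x)|\leq C\log^C(2+x)$ uniformly in $k$. Using this for
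$k\leq C\log(2+x)$, and (\ref{Harris}) for larger $k$, we see that $g$ is tame.
Hence
\[
\Xi^*=\Xi-\pi[\Xi]+g(x')-g(x)
\]
is tame, and $\overline{\Xi^*}=0$. Clearly $\pi[\ell]>0$ and $\pi[D]>0$. We set
\begin{equation}\label{kappa}
\kappa=\frac{\pi[\ell]}{\pi[D]},\qquad
v=\sqrt K\,\frac{\pi\big[((\kappa D-\ell)^*)^2\big]}{\pi[\ell]} .
\end{equation}

Since $\alpha>1/2$, we can fix $\omega\in(1/2,2\alpha/(1+2\alpha))$ and
$\beta\in(1/4,\omega/2)$. Then $\alpha(1-\omega)>\omega/2>\beta$.

\begin{Lem}\label{LemTV}
Assume $|h_t-1|\leq\min(\delta,C(t/n)^\alpha)$. For large $n$, the total
variation distance between the laws of $(G_T,L_T,D)$ under $\P^h_{x'}$ and under
$\P_x$ is at most $C(1+x')n^{-\beta}+C|x-x'|$.
\end{Lem}

\noindent\textit{Proof.}
By (\ref{kernel}) and (\ref{kernelY}), the law of $(G,L,Y)$ at time $1/K$ under
$\P_x$ is Lipschitz in $x$ for the total variation distance. By the Markov
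property we may therefore assume $x=x'$.

Let $2^{r_n}$ be the largest power of two not exceeding $n^\omega$. By
(\ref{tails}), the event $\{T>2^{r_n}\}$ has probability at most
$C(1+x)n^{-\beta}$ under both laws. For $j\leq n^\omega$ we have
$e_j\leq Cj^{1/2+\alpha}n^{-\alpha}$, which tends to zero uniformly. By
H\"older's inequality, (\ref{LR}) and (\ref{tails}), the contribution of
$\{T\leq2^{r_n}\}$ to the distance is at most
\begin{align*}
\sum_{r\leq r_n}\E_x\big[|\Pi_{2^r}-1|;2^{r-1}<T\leq2^r\big]
&\leq C_p(1+x)\sum_{r\leq r_n}2^{r(1/2+\alpha)}n^{-\alpha}
\big((r+1)2^{-r/2}\big)^{1-1/p}\\
&\leq C_p(1+x)\,n^{-\alpha(1-\omega)+\omega/(2p)}\log n .
\end{align*}
Take $p$ large. \hfill$\square$

\subsection{Proof of Theorem \ref{ThRef}(i) and Theorem \ref{ThBR}(i), (iii)}

In Steps 1 to 3 we work on an interval $[s,s']$ on which
$\max H/\min H\leq1+\delta$. We consider the reflected model started at time $s$
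from a bounded $\F_s$-measurable value of $G$, and continued after $s'$ with the
constant volatility $H_{s'}$.

\medskip
Step 1) \textit{The cycles.} Let $j_0=\lceil ns/K\rceil$ and $t_0=j_0K/n$. Let
$t_1<t_2<\dots$ be the times $jK/n$ at which $\Phi(j_0,j)$ increases, and let
$D_1,D_2,\dots$ be the increases. Put $u_k=H_{t_k}\sqrt{K/n}$, $u_{-1}=u_0$, and
\[
x_k=\frac{G_{t_k}}{u_{k-1}},\qquad
\ell_k=\frac{L_{t_k}-L_{t_{k-1}}}{u_{k-1}},\qquad
o_k=\sup_{t_{k-1}\leq t\leq t_k}|H_t-H_{t_{k-1}}| .
\]
The $t_k$ are stopping times. By (\ref{regen}) and because $\mathcal A_m$ is a
cone, the law of $(x_k,\ell_k,D_k)$ given $\F_{t_{k-1}}$ is the law of
$(G_T,L_T,D)$ under $\P^h_{x'}$, with
\[
h_t=H_{t_{k-1}+tK/n}/H_{t_{k-1}},\qquad x'=x_{k-1}u_{k-2}/u_{k-1}.
\]
Let $\gamma_k$ be its total variation distance from the corresponding law under
$\P_{x_{k-1}}$.

By (\ref{drift}), $\E[x_k]\leq C+C(3/4)^k\sqrt n$. Distinguishing whether the
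$k$-th cycle has more than $n^\omega$ blocks, and using (\ref{tails}), we get
\[
\E\big[1\wedge((1+x_k)o_k)\big]\leq Cn^{-\beta}\,\E[1+x_{k-1}+x_k].
\]
With Lemma \ref{LemTV}, this gives $\E[\gamma_k+o_k]\leq Cn^{-\beta}$ for
$k\geq C\log n$. Hence, for every fixed $\varrho$,
\begin{equation}\label{small}
\sum_{k\leq\varrho\sqrt n}(\gamma_k+o_k)=O_\P(n^{1/2-\beta}).
\end{equation}
Also, with probability tending to one, $x_k\leq n^2$ and $\ell_k\leq\log^2n$ for
all $k\leq\varrho\sqrt n$.

\medskip
Step 2) \textit{Martingale approximation.} Let $\Xi$ be tame. Write $\Xi_k$ and
$\Xi_k^*$ for the values of $\Xi$ and $\Xi^*$ at $(x_{k-1},x_k,\ell_k,D_k)$. Each
conditional moment of $\Xi^*_k$ is at most $C\log^C(2+x_{k-1})$, under both laws
compared in Step 1. Fix $0<\iota<\beta-1/4$. Truncating $\Xi^*$ at $n^\iota$ and
using $\overline{\Xi^*}=0$, we get
\begin{equation}\label{bias}
\big|\E[\Xi_k^*|\F_{t_{k-1}}]\big|\leq Cn^\iota\gamma_k+C/n
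\qquad\text{on }\{x_{k-1}\leq n^2\}.
\end{equation}
Put $d_k=\Xi_k^*-\E[\Xi_k^*|\F_{t_{k-1}}]$, so that
$\E[d_k^4]\leq C\log^Cn$. Sum the terms $g(x_k)-g(x_{k-1})$ by parts, and use
(\ref{small}) and (\ref{bias}). For $r=1,2$ this gives
\begin{equation}\label{mart}
\max_{\nu\leq\varrho\sqrt n}\Big|\sum_{k\leq\nu}H^r_{t_{k-1}}
\big(\Xi_k-\pi[\Xi]-d_k\big)\Big|=o_\P(n^{1/4}).
\end{equation}
By Doob's inequality, in particular,
\begin{equation}\label{LLN}
\max_{\nu\leq\varrho\sqrt n}\Big|\sum_{k\leq\nu}H^r_{t_{k-1}}
\big(\Xi_k-\pi[\Xi]\big)\Big|=o_\P(\sqrt n).
\end{equation}

Let $\nu_t=\#\{k\geq1:t_k\leq t\}$. We have
$L_{t_\nu}-L_{t_0}=\sqrt{K/n}\sum_{k\leq\nu}H_{t_{k-1}}\ell_k$. Since $L_{s'}$ is
finite, (\ref{LLN}) with $\Xi=\ell$ shows that $\nu_{s'}=O_\P(\sqrt n)$. From now
on $d_k$ and $\Xi_k^*$ refer to $\Xi=\kappa D-\ell$, for which $\pi[\Xi]=0$. By
(\ref{small}) and (\ref{mart}), uniformly in $t\in[s,s']$,
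\begin{equation}\label{err}
n^{1/4}\Big(\kappa\sqrt{K/n}\sum_{k\leq\nu_t}H_{t_k}D_k-(L_t-L_s)\Big)
=\sqrt K\,n^{-1/4}\sum_{k\leq\nu_t}H_{t_{k-1}}d_k+o_\P(1).
\end{equation}
Here we also used that the local time accumulated before $t_0$, or in the last
incomplete cycle, is $O_\P(n^{-1/2}\log^2n)$.

\medskip
Step 3) \textit{The bracket.} The continuous martingale $d^k_t=\E[d_k|\F_t]$
vanishes up to $t_{k-1}$ and equals $d_k$ after $t_k$. Put
\[
M^n_t=\sqrt K\,n^{-1/4}\sum_kH_{t_{k-1}}d^k_{t\wedge s'} .
\]
By the Doob and Burkholder inequalities,
$\E[\sup_t|d_t^k|^4+\langle d^k\rangle_\infty^2]\leq C\log^Cn$. So a single cycle
is negligible in $M^n$ and in $\langle M^n\rangle$, uniformly in
$k\leq\varrho\sqrt n$. In particular (\ref{err}) equals $M^n_t+o_\P(1)$.

The variables $\langle d^k\rangle_\infty-d_k^2$ are martingale differences. Using
this and (\ref{bias}), and then (\ref{LLN}) for the tame functions $(\Xi^*)^2$ and
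$\ell$, we get for $t\in[s,s']$
\begin{align*}
\langle M^n\rangle_t&=\frac K{\sqrt n}\sum_{k\leq\nu_t}H_{t_{k-1}}^2(\Xi_k^*)^2+o_\P(1)
=v\sqrt{K/n}\sum_{k\leq\nu_t}H_{t_{k-1}}^2\ell_k+o_\P(1)\\
&=v\sum_{k\leq\nu_t}H_{t_{k-1}}(L_{t_k}-L_{t_{k-1}})+o_\P(1)
=v\int_s^tH\,dL+o_\P(1).
\end{align*}

Step 4) \textit{Joining the intervals.} Cut $[0,1]$ into $q$ equal intervals,
with $q$ so large that $\max H/\min H\leq1+\delta$ on each. We allow $G$ to be
reset, at the left end of each interval, to a bounded value that is measurable at
that time. The processes $L$ and $Y$ are obtained by concatenating their
increments. Let $M^n$ now be the sum of the $q$ martingales of Step 3. Then
$\langle M^n\rangle_t\to\Gamma_t:=v\int_0^tH\,dL$ in probability.

Let $M'$ be a bounded martingale. Its bracket is absolutely continuous, while
$d\Gamma$ is singular. For a partition of $[0,t]$ into intervals $I$, the
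Kunita--Watanabe inequality gives
\[
|\langle M^n,M'\rangle_t|\leq\sum_I\sqrt{\langle M^n\rangle(I)\,\langle M'\rangle(I)}
\to\sum_I\sqrt{\Gamma(I)\,\langle M'\rangle(I)} .
\]
The limit tends to zero with the mesh, by singularity. Thus
$\langle M^n,M'\rangle_t\to0$ in probability. Continuous martingales whose
brackets converge in probability to a continuous process $\Gamma$, and whose
brackets with every bounded martingale tend to zero, converge stably to
$\tilde W(\Gamma)$ (Jacod (1997), Theorem 2-1). So $M^n\stab\tilde W(\Gamma)$.

\medskip
Step 5) \textit{Comparison with the estimator.} On one of the $q$ intervals, let
$E_j=\Phi(0,j)-\Phi(0,j_0)-\Phi(j_0,j)$. By (\ref{add}), $|E_j|\leq\log n$. Both
scores are nondecreasing and $\nu_{s'}=O_\P(\sqrt n)$, so the total variation of
$E$ is $O_\P(\sqrt n)$. Approximate $H$ by a step function with mesh $n^{-1/2}$
and sum by parts. This gives, uniformly in the upper limit of summation,
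\[
\sum_jH_{jK/n}(E_j-E_{j-1})=O_\P(n^{(1-\alpha)/2}\log n)=o_\P(n^{1/4}).
\]
A block that straddles two intervals adds at most $A$ to the score. So the
central limit theorem holds for (\ref{est}) with $H$ in place of $\hat H$.

The total score is $O_\P(\sqrt n)$, so it remains to prove
$\sup_t|\hat H_t-H_t|=o_\P(n^{-1/4})$. For the Gaussian process $N$, Bernstein's
inequality bounds the uniform error of $\hat H^2$ by
$O_\P(\sqrt{\log n/k_n}+(k_n/n)^\alpha)$. Both $N$ and $L$ have modulus of
continuity $O(\sqrt{e\log(1/e)})$ as $e\to0$. Adding $cL$ therefore changes
$\hat H^2$ by at most
\[
O_\P\Big(\frac n{k_n}\sqrt{\frac{\log n}n}\sqrt{\frac{k_n\log n}n}\Big)
=O_\P\Big(\frac{\log n}{\sqrt{k_n}}\Big).
\]
All three terms are $o_\P(n^{-1/4})$. Finally, the bound on the reset values is
removed by truncating them, which changes nothing outside an event of arbitrarily
small probability. This proves the convergence in Theorem \ref{ThRef}(i). The
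positivity of $v$ follows from part (ii), proved below.

\medskip
Step 6) \textit{The Brown--Resnick process.} Apply (\ref{pair}) to the attached
pair on each of the $q$ intervals, and concatenate the driving Brownian motions.
On $\Omega_q$, the process $\log\eta$ is the process $Y$ of Step 4 with $W$
replaced by $W-2^{-1/2}\int H\,dt$, and $\Lambda=\sqrt2L$. Girsanov's theorem
removes this drift. The change of probability is equivalent, so it preserves
stable convergence, and all martingales remain continuous with absolutely
continuous brackets. Steps 4 and 5 and (\ref{loc}) prove Theorem \ref{ThBR}(i).

\medskip
Step 7) \textit{Measurability and singularity.} For $s<t$ and large $n$,
$\hat\Lambda^n_s$ depends only on the path up to $t$. Since $\Lambda$ is
continuous, it is adapted to the completed filtration of $\eta$. Its support is
$\mathcal T$.

When $G_0$ is large, $L_1=0$ and $Y-Y_0=N$ with probability close to one. Hence
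$\hat L_1^n(N)\to0$ in probability, and by Girsanov's theorem also
$\hat L_1^n(\log V_1)\to0$. Along a subsequence these limits, and the limits
$L_1$ and $\Lambda_1$ above, hold almost surely. This gives both singularity
statements. On $\{\mathcal T=\emptyset\}$ we have $\eta/\eta_0=V_1$, which gives
the absolute continuity. \hfill$\square$

\subsection{Proof of Theorem \ref{ThRef}(ii) and Theorem \ref{ThBR}(ii)}

Let $\mathcal Q(X,\lambda)=\sup_z\P(z\leq X\leq z+\lambda)$. The
Kolmogorov--Rogozin inequality (Rogozin (1961)) states that, for independent
$X_i$ and $\lambda\geq1$,
\[
\mathcal Q\Big(\sum_iX_i,\lambda\Big)\leq
C\lambda\Big(\sum_i\big(1-\mathcal Q(X_i,1)\big)\Big)^{-1/2}.
\]

Given the grid values of $(G,Y)$, the variables $X_i=\sqrt n\Delta_i^nL$ are
independent. Call the $i$-th cell \emph{active} if $\sqrt nG\leq1$ at both its
ends and $\sqrt n|\Delta_i^nY|\leq1$. By (\ref{kernel}) and (\ref{kernelY}), on an
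active cell the conditional density of $X_i$ is bounded below on $[1,3]$. So
$\mathcal Q(X_i,1)\leq1-1/C$ there.

As in Step 1 of Lemma \ref{LemCycle}, between two consecutive times
$\inf\{t:L_t>3k/\sqrt n\}$ there is an active cell with conditional probability at
least $1/C$. So for each $l>0$, outside an event of vanishing probability,
$L_1>l$ implies that there are at least $l\sqrt n/C$ active cells. The number of
active cells is a function of the grid values. Applying the inequality
conditionally, with $\lambda=2\delta n^{1/4}$, we get
\[
\limsup_n\P\big(n^{1/4}|\tilde L^n-L_1|\leq\delta,\ L_1>l\big)\leq C\delta/\sqrt l .
\]
Let $\delta\downarrow0$ and then $l\downarrow0$.

For the Brown--Resnick process, (\ref{loc}) allows us to replace $\Lambda_1$ by
the sum of the local times of the $q$ attached pairs. Condition on all the $Z_j$
at the grid points and at the points $r/q$. The sum is then a sum of independent
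local times of Brownian bridges. For a bridge from $x$ to $y$ with variance
parameter $s$, the local time has the density
$s^{-1}(|x|+|y|+l)\varphi_s(|x|+|y|+l)/\varphi_s(y-x)$ on $l>0$. After
rescaling, this is again bounded below on $[1,3]$ for active cells, and the same
argument applies. \hfill$\square$

\subsection{Proof of Theorem \ref{ThRef}(iii)}

By conditioning, a time change and scaling, we may work under $\P_x$. If $c=0$,
then $Y=N$ and $B=aN+bB'$, where $B'=bB-aW$ is a Brownian motion independent of
$N$. Since $b\neq0$, the conditional law of $L_1$ given $N$ has unbounded support.

Let $c=2a$. Then $Y=a(G+L-x)+bW$. By Pitman's theorem, $G+L$ is a Brownian motion
until it hits zero and a three-dimensional Bessel process afterwards. Moreover,
given its path on $[0,1]$, and on the event that it has hit zero, $L_1$ is uniform
on $[0,G_1+L_1]$. So $L_1$ is not even a function of $(G+L,W)$.

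By the path decomposition of Williams (1974), if $x$ is uniform on $(0,r)$, then
$r+G+L-x$ is a three-dimensional Bessel process started from $r$. Its law on
$[0,1]$ is absolutely continuous with respect to that of a Brownian motion
started from $r$. So if $E$ is a Wiener null set, $\P_{x'}(Y\in E)=0$ for almost
every $x'>0$. Fix such an $x'$ and any $x>0$. Let
$f_t=(x-x')\min(t/e,1)$ with $e\in(0,1)$. On the event
$\{\sup_{t\leq e}|B_t|<x\wedge x'\}$, the map
\[
(x,B,W)\mapsto(x',\,B+f,\,W-(a/b)f)
\]
changes neither $N$ nor $L$. By the Cameron--Martin theorem, the intersection of
this event with $\{Y\in E\}$ is $\P_x$-null. Let $e\downarrow0$. \hfill$\square$

\subsection{Proof of Theorem \ref{ThFrac}}

Step 1) \textit{Reduction.} Let $X$ and $X'$ be independent two-sided fractional
Brownian motions with index $\theta$. For each compact interval $I\subset(0,1)$
with rational ends we shall construct a Borel test, based on the increments of a
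path in $I$, with two properties.
\begin{itemize}
\item[(a)] Almost surely the test does not reject $X$.
\item[(b)] For almost every $x$, almost surely on the event that $x+X-X'$ has
positive local time at zero on $I$, the test rejects $M=(x+X)\vee X'$.
\end{itemize}

This suffices. The range of $(X_2-X_1,X_3-X_1)$ has zero area, since this path is
H\"older with an exponent larger than $1/2$. The differences of the $\log R_i$
have joint densities, so no three of the $Z_i$ are ever equal. As in Section 2,
on every short enough interval a single pair lies above the others. Apply the
tests to $\sigma^{-1}\bigvee_iZ_i$, which is a function of $\eta$. Let
$\mathcal R$ be the intersection over $k$ of the closures of the union of the
rejected intervals of length at most $1/k$. By (a) and (b),
\[
\mathrm{supp}(d\Lambda)\subset\mathcal R\subset\mathcal T .
\]
The same construction applied to a single fractional Brownian motion gives the
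empty set. This proves the singularity.

Baraka and Mountford (2011) proved that, for a suitable gauge function, the
Hausdorff measure of the zero set of fractional Brownian motion in an interval is
almost surely a positive constant times its local time. By the Cameron--Martin
theorem this holds at any fixed level, on intervals away from the origin. So
$d\Lambda$ is a constant times this Hausdorff measure restricted to $\mathcal T$.
The set $\mathcal T\setminus\mathrm{supp}(d\Lambda)$ then has measure zero, so we
may replace $\mathcal T$ by $\mathcal R$. Hence $\Lambda$ is a measurable function
of $\eta$.

\medskip
Step 2) \textit{The test for $\theta$ close to $1/2$.} Let $\xi_j(t)\in\mathbb R^K$
be $2^{j\theta}$ times the vector of the $K$ equidistant increments of
\[
s\mapsto(X_{t+s}-X_t)\vee(X'_{t+s}-X'_t)\qquad\text{over }[2^{-j},2^{1-j}].
\]
A Brownian motion has a zero in $[1,2]$ with probability $1/2$. So by Lemma
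\ref{LemBlock} we can fix $m$ such that $\varepsilon_m<2^{-10}$ and
$\P(\xi_0(0)\in\mathcal A_m)>1/3$ when $\theta=1/2$. As $\mathcal A_m$ is open, the
last inequality persists for $\theta$ close to $1/2$.

The test rejects a path if, for infinitely many $k$, there is
$t\in4^{-k}\mathbb Z\cap I$ with the following property: for at least $k/3$ indices
$1\leq j\leq k$, the interval $[t+2^{-j},t+2^{1-j}]$ lies in $I$ and the $K$
equidistant increments of the path over it form a vector of $\mathcal A_m$.

To prove (a), let $\zeta_j$ be $\sqrt K2^{j\theta}$ times this vector for the path
$X$. The sequence $(\zeta_j)$ is stationary and Gaussian. For $j\geq2$,
$\|\mathrm{Cov}(\zeta_0,\zeta_j)\|\leq C(2\theta-1)2^{-j(1-\theta)}$. As
$\theta\downarrow1/2$, $\mathrm{Cov}(\zeta_0,\zeta_0)$ tends to the identity and
$\mathrm{Cov}(\zeta_0,\zeta_1)$ tends to zero. So, given $e>0$, for $\theta$ close
to $1/2$ the covariance matrix of any $r$ of the $\zeta_j$ has its spectrum in
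$[1-e,1+e]$, whatever $r$. Their joint density is then at most
$((1+e)/(1-e))^{Kr/2}$ times that of independent $\mathcal N(0,1+e)$ variables.
Since $\mathcal A_m$ is a cone, for small $e$ the probability that all $r$ vectors
lie in $\mathcal A_m$ is at most $(2\varepsilon_m)^r$. The probability that a
suitable $t$ exists at stage $k$ is thus at most
$4^k2^k(2\varepsilon_m)^{k/3}$, which is summable.

To prove (b), choose a compact $E\subset\mathcal A_m$ with
$\P(\xi_0(0)\in E)>1/3$. For fixed $t$, the sequence $(\xi_j(t))_j$ is a function
of a stationary Gaussian sequence whose correlations tend to zero, so it is
ergodic. Hence, almost surely, for Lebesgue-almost every $t$, the indices $j$ with
$\xi_j(t)\in E$ have density larger than $1/3$. By the occupation formula, for
almost every $x$ this also holds at almost every $t$ with respect to the local time
of $x+X-X'$ at zero. If that local time charges $I$, choose such a $t$ in the
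interior of $I$, with $x+X_t=X'_t$. Then $\xi_j(t)$ is the rescaled increment
vector of $M$. Moving $t$ to the nearest point of $4^{-k}\mathbb Z$ changes this
vector by $O(2^{k\theta}4^{-k\theta'})$ for every $\theta'<\theta$, uniformly in
$j\leq k$. This tends to zero if $\theta'>\theta/2$, so the test rejects $M$.

\medskip
Step 3) \textit{A profile for $\theta>\theta_*$.} Let $\|\cdot\|$ be the
Cameron--Martin norm of $X$. We construct
$f,g\in C_c^\infty(\mathbb R\setminus\{0\})$ such that
\begin{equation}\label{profile}
J:=\tfrac12\big(\|f\|^2+\|g\|^2\big)<1-\theta,\qquad\|f\vee g\|^2>2 .
\end{equation}
Put $s=\theta+1/2$. By the spectral representation of $X$, on such functions
$\|\cdot\|$ is invariant under reflection and is a constant times the $L^2$ norm of
the fractional derivative
\[
\partial^sf(t)=\frac1{\Gamma(2-s)}\frac{d^2}{dt^2}\int_{-\infty}^t(t-u)^{1-s}f(u)\,du .
\]
Take a nonzero $\psi\geq0$ in $C_c^\infty(\mathbb R)$. Let
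$\phi(t)=t^\theta\psi(\varrho^{-1}\log t)\I_{\{t>0\}}$ and
$\check\phi(t)=\phi(-t)$. Then $\partial^s\phi$ vanishes on $t<0$. For $t>0$, with
$z=\varrho^{-1}\log t$,
\begin{align*}
\partial^s\phi(t)&=\frac1{\Gamma(2-s)}\frac{d^2}{dt^2}
\Big[t^{3/2}\int_0^1(1-w)^{1-s}w^\theta\,\psi(z+\varrho^{-1}\log w)\,dw\Big],\\
\partial^s\check\phi(t)&=\frac{t^{-1/2}}{\Gamma(-s)}
\int_0^\infty(1+w)^{-s-1}w^\theta\,\psi(z+\varrho^{-1}\log w)\,dw .
\end{align*}
Both kernels are integrable. As $\varrho\to\infty$, the Beta integrals give, in
$L^2(dz)$,
\[
t^{1/2}\partial^s\phi\to\frac{\Gamma(\theta+1)}{\sqrt\pi}\,\psi,\qquad
t^{1/2}\partial^s\check\phi\to
\frac{\Gamma(\theta+1)\sqrt\pi}{\Gamma(1+s)\Gamma(-s)}\,\psi .
\]
Therefore
\[
r:=\frac{\langle\phi,\check\phi\rangle}{\|\phi\|^2}\to
\frac{\pi}{\Gamma(1+s)\Gamma(-s)}=-\cos\pi\theta .
\]
The limit exceeds $\theta$ when $\theta_*<\theta<1$. Fix $\varrho$ with $r>\theta$
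and normalize $\phi$ so that $\|\phi\|=1$. Put $f=\lambda(\phi-r\check\phi)$ and
$g=\lambda(\check\phi-r\phi)$ with $\lambda>0$. Then
$f\vee g=\lambda(\phi+\check\phi)$, so that
\[
J=\lambda^2(1-r^2),\qquad\|f\vee g\|^2=2\lambda^2(1+r).
\]
Taking $\lambda^2$ slightly larger than $1/(1+r)$ gives (\ref{profile}).

\medskip
Step 4) \textit{The test for $\theta>\theta_*$.} We look for exceptionally large
oscillations, as in the study of fast points by Orey and Taylor (1974). By
(\ref{profile}) and the dual description of the Cameron--Martin norm, there are
distinct points $s_0=0,s_1,\dots,s_p$ and weights $\mu_l$ with
\[
\sum_l\mu_l=0,\qquad\mathrm{Var}\Big(\sum_l\mu_lX_{s_l}\Big)=1,\qquad
\sum_l\mu_l(f\vee g)(s_l)>\sqrt2 .
\]
Fix $0<\iota<1-\theta-J$ and put $h=n^{\iota-1}$. The test rejects a path $y$ if,
for infinitely many powers $n$ of two, there is $t\in h\mathbb Z$ such that all the
$t+s_l/n$ lie in $I$ and
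\begin{equation}\label{fast}
n^\theta\sum_l\mu_ly_{t+s_l/n}>\sqrt{2\log n}.
\end{equation}
For $y=X$ this has probability $O(n^{-\iota})$ at stage $n$, which proves (a).

To prove (b), fix $x$ and a compact interval $I'$ in the interior of $I$. Let
$U=x+X-X'$, and let $\ell$ be its local time at zero on $I'$. For
$t\in h\mathbb Z\cap I'$ put
\[
\zeta_t=n^\theta\big(X_{t+s_l/n}-X_t,\ X'_{t+s_l/n}-X'_t\big)_{1\leq l\leq p},\qquad
\psi_t=\tfrac12n^\theta\,\I_{\{|U_t|\leq n^{-\theta}\}} .
\]
Let $E_t$ be the event that $\zeta_t$ is within distance $1$ of
$\sqrt{\log n}\,(f(s_l),g(s_l))_l$. Its probability $p_n$ does not depend on $t$, and
$p_n\geq n^{-J-o(1)}$. Define
\[
\Sigma_n=h\sum_t\psi_t,\qquad\Sigma_n'=h\sum_t\psi_t\,\I_{E_t}/p_n .
\]
The density $q_{t,t'}$ of $(U_t,U_{t'})$ is continuous for $t\neq t'$ and is bounded
by $C|t-t'|^{-\theta}$ on $I'\times I'$. Also $hn^\theta\to0$. So
$\E[\Sigma_n^2]$ and $\E[\Sigma_n\ell]$ both tend to
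$\iint q_{t,t'}(0,0)\,dt\,dt'=\E[\ell^2]$, and $\Sigma_n\to\ell$ in $L^2$.

For $t\neq t'$, consider the three Gaussian vectors
\[
\big(U_t-x,\ (U_{t'}-U_t)/|t'-t|^\theta\big),\qquad\zeta_t,\qquad\zeta_{t'} .
\]
Each has a uniformly bounded and uniformly nondegenerate covariance matrix. The
derivative of $X$ has covariance $\theta(2\theta-1)|u-u'|^{2\theta-2}$, and
$|t-t'|\geq n^{\iota}/n$. So the cross-covariances of the three vectors are
$O(n^{-\iota(1-\theta)})$. On the region where all three have norm
$O(\sqrt{\log n})$, their joint density is therefore $1+o(1)$ times the product of
their densities, uniformly. The same holds for any two of them. Hence, uniformly in
$t\neq t'$,
\[
\E\big[\psi_t\psi_{t'}(\I_{E_t}/p_n-1)(\I_{E_{t'}}/p_n-1)\big]
=o(1)\,\E[\psi_t\psi_{t'}].
\]
The conditional density of $U_t$ given $\zeta_t$ is bounded, which controls the
diagonal terms. We obtain
\[
\E\big[(\Sigma_n'-\Sigma_n)^2\big]\leq Chn^\theta/p_n+o(1)\,\E[\Sigma_n^2]\to0,
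\]
because $\iota+\theta+J<1$.

So, almost surely on $\{\ell>0\}$, for infinitely many powers $n$ of two there is a
$t$ at which $E_t$ occurs and $|U_t|\leq n^{-\theta}$. At such a point,
\[
n^\theta\big(M_{t+s_l/n}-X'_t\big)=\sqrt{\log n}\,(f\vee g)(s_l)+O(1),
\qquad0\leq l\leq p,
\]
and (\ref{fast}) holds for $y=M$ when $n$ is large. Letting $I'$ increase to the
interior of $I$ proves (b). \hfill$\square$

\end{document}
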